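\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\capa}{\operatorname{cap}}

\title{\LARGE \bf The Instance-Wise Rollout Complexity of Certifying\\ Reachable Sets with Lipschitz Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certifying that a learned reachable set has risk at most $\epsilon$ normally takes on the order of $1/\epsilon$ rollouts.
We study how much of this cost active sampling can remove when the value function is Lipschitz with a known constant.
The state space may be any known separable metric space, with any known atomless distribution.
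Rollouts are noiseless, and computation is not counted.
Our benchmark $N_L$ is the cost of the best certifier that is designed for the true value function but must remain sound for a Lipschitz constant $L$ times larger.
For $L\ge2$, we show that $N_L$ is a packing number, up to constant factors in its value and in $L$.
We then give an algorithm that is not told the value function and, for large $L$ and fixed confidence, uses $O(N_L^{1+O(\log L/L)}\log^2(1/\epsilon))$ rollouts.
The constants do not depend on the dimension, metric, or distribution.
Finally, we construct spaces on which every algorithm needs $N_L^{1+\Omega(\log L/L)}$ rollouts for some value function.
The best exponent that holds over all spaces is therefore $1+\Theta(\log L/L)$.
\end{abstract}

\section{INTRODUCTION}

Reachable sets of high-dimensional systems are now commonly learned \cite{deepreach,li}, and a learned set must be checked before it is trusted.
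The standard check rolls out the policy from sampled states and bounds the probability that a new state is misclassified \cite{lin1,lin2}.
It works in every dimension, but a bound of $\epsilon$ costs on the order of $1/\epsilon$ rollouts.

Deglurkar \textit{et al.} \cite{source} propose to lower this cost by choosing states actively.
Their guarantee, however, still rests on a labeled IID calibration set of size at least about $1/\epsilon$.
They note that this size ignores the dimension of the state space, and they ask how guarantee strength, conservatism, and the difficulty of learning are related.
Any real saving needs some knowledge of the system, since otherwise each of about $1/\epsilon$ disjoint regions could hide the errors.
Reachability offers such knowledge in the form of a Lipschitz value function \cite{li}.
The usual way to exploit it is to cover the state space with balls, at a cost exponential in the dimension.
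In general, the best possible cost can be far below both this cost and $1/\epsilon$.

We identify the best possible cost separately for each value function.
The main idea is to replace balls by sets inside which every non-negligible subset has a large neighborhood.
Such a set can have a huge diameter, yet a few rollouts can show that it is almost entirely safe.
Where no such set exists, we show that errors have many places to hide, so that \textit{every} certifier must pay.
Under the assumptions of Section~\ref{sec:problem}, our contributions are:

\begin{itemize}
\item We characterize the cost of the best certifier tailored to a given value function by a packing number, up to constant factors in the cost and in the Lipschitz constant (Theorem~\ref{thm:known}).
\item We give one algorithm, \textit{Pick-to-Clear}, that competes with all tailored certifiers at once. If they must use a Lipschitz constant $L\ge170$ times larger, its cost is at most theirs to the power $1+O(\log L/L)$, times logarithmic factors (Theorem~\ref{thm:upper}).
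\item We prove that the order $\log L/L$ cannot be improved on general metric spaces (Theorem~\ref{thm:lower}).
\end{itemize}

These results concern the number of rollouts. We do not claim that the algorithm is computationally efficient.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} defines the problem.
Section~\ref{sec:method} presents the algorithm, Section~\ref{sec:lower} shows its optimality and gives examples, and Section~\ref{sec:conclusion} concludes.

\section{RELATED WORK}\label{sec:related}

\subsection{Certifying Learned Reachable Sets}

The methods of \cite{lin1,lin2} calibrate a learned value function on IID rollouts, and \cite{source} combines conformal prediction with Pick-to-Learn \cite{p2l}.
The importance sampling certificate of \cite{dietrich} reduces variance, but it retains a term of order $1/n$ after $n$ rollouts.
These methods need no Lipschitz bound, and all of them use $\Omega(1/\epsilon)$ rollouts.
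In the other direction, \cite{li} uses Lipschitz bounds to certify balls of states deterministically.
Recovering a reachable set in Hausdorff distance from samples has a minimax cost exponential in the dimension \cite{liu}.
We ask only for a bound on the risk, and we measure its cost instance by instance.

\subsection{Instance-Wise Guarantees for Adaptive Queries}

For Lipschitz functions on $[0,1]^d$, $d\ge2$, that satisfy a level set condition, \cite{bernard} brackets a failure probability to within $O(n^{-1/(d-1)})$ using $n$ queries.
Instance-wise bounds are known for univariate integration \cite{baran} and for certified Lipschitz optimization \cite{bachoc,zhao}, where the constants grow exponentially with the dimension.
To our knowledge, no earlier bound for risk certification is both instance-wise and uniform over all metric spaces.

We borrow several ideas.
Competing with an algorithm that is told the input is the notion of instance complexity studied in \cite{gkn}, and giving it a handicap is resource augmentation \cite{sleator}.
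The lower bound in Theorem~\ref{thm:known} is a block sensitivity argument \cite{nisan}.
Testing a cluster by sampling appears in active learning \cite{plal}, and our notion of radius is a relative of Gromov's separation distance \cite{gromov}.
Lemma~\ref{lem:fragment} adapts the region growing arguments of \cite{seymour,indyk,blmn}.
A loss of $\log L/L$ also appears in the metric Ramsey theorem of \cite{blmn}, where the logarithm was later removed \cite{mendelnaor}. In our problem it cannot be removed.
Lemma~\ref{lem:product} is a version of the isoperimetric inequality of \cite{acp}.
Lemma~\ref{lem:cap} uses Talagrand's induction on coordinates \cite{talagrand}, and our hard space uses a design of Nisan and Wigderson \cite{nw}.

\section{PROBLEM DEFINITION}\label{sec:problem}

Let $(\X,\rho)$ be a separable metric space with an atomless Borel probability measure $\mu$. Both are known.
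An unknown \textit{margin function} $V:\X\to\mathbb{R}$ is $1$-Lipschitz, and its \textit{risk} is
\[
R(V):=\mu\{x: V(x)\le0\}.
\]
A \textit{rollout} at a chosen $x\in\X$ returns $V(x)$.
We fix $\epsilon\in(0,1/8]$ and $\delta\in(0,1/4]$.

This covers the usual guarantees.
The finite-horizon reach-avoid value $V_\pi$ of a policy in \cite{source} is a maximum of minima of discounted target and constraint values along the trajectory.
It is therefore Lipschitz when those functions and the closed-loop dynamics are, and we scale $\rho$ to make the constant $1$.
Taking $V=V_\pi$ and $\mu$ uniform on the learned set gives the guarantee of \cite{lin1,lin2}.
That set can have any shape, which is one reason to allow general $\mu$.
For the sign error of a nowhere zero hypothesis $h$, as in \cite{source}, take $V=\operatorname{sign}(h)V_\pi$ and add twice a bound on $|V_\pi|$ to the distance between states with opposite signs of $h$.
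For a Lipschitz error $e_h$ with tolerance $\omega$, take $V=\omega-e_h$.

A \textit{certifier} is a randomized algorithm that chooses rollouts adaptively and then accepts or rejects.
It is \textit{$L$-sound} if it accepts each $L$-Lipschitz function of risk greater than $\epsilon$ with probability at most $1/4$.
It \textit{certifies} $V$ if it accepts $V$ with probability at least $3/4$.
For $L\ge1$ and $R(V)\le\epsilon/2$, our benchmark is
\[
N_L(V):=\inf \E[\text{number of rollouts on }V],
\]
where the infimum is over $L$-sound certifiers that certify $V$.
Such a certifier may be designed for this one $V$ and may reject all other functions.
Its only handicap is the factor $L$.

We write $V_+:=\max(V,0)$ and $A^t:=\{x:\rho(x,A)\le t\}$.
All subsets of $\X$ that we consider are Borel.

\section{PICK-TO-CLEAR}\label{sec:method}

Section~\ref{sec:known} expresses the benchmark as a packing number.
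Section~\ref{sec:pieces} introduces the sets that replace balls.
Section~\ref{sec:algorithm} uses them to compete with the benchmark when $V$ is unknown.

\subsection{Certification with a Reliable Model}\label{sec:known}

Call a family of sets \textit{$L$-separated for $V$} if
\begin{equation}\label{eq:sep}
L\,\rho(x,y)>V_+(x)+V_+(y)
\end{equation}
whenever $x$ and $y$ belong to different members.
The \textit{hiding number} $P_L(V)$ is the largest size of an $L$-separated family whose members all have measure greater than $\epsilon$.
It counts the places where a violation could hide when no rollout can see two of them.
It is nondecreasing in $L$, and $1\le P_L(V)<1/\epsilon$.

\begin{theorem}\label{thm:known}
Let $L>1$, and let $g$ be $1$-Lipschitz with $R(g)\le\epsilon/2$. Then
\[
\tfrac12P_{L-1}(g)\le N_L(g)\le 17P_{2L+2}(g).
\]
Moreover, given $g$, there is a test with $\lceil12P_{2L+2}(g)\ln(1/\delta)\rceil$ IID rollouts that always accepts every $V\ge g$. It accepts each $L$-Lipschitz function of risk greater than $\epsilon$ with probability at most $\delta$.
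\end{theorem}
\begin{proof}[Proof sketch]
Each member of a separated family can be made unsafe, and the resulting changes to $g$ have disjoint supports.
This gives the lower bound.
For the upper bound, sample from a separated family of nearly maximal weight.
An unsafe set must be close to a substantial part of this family, since otherwise adding it would increase the weight.
The Appendix contains the complete proofs of all three theorems.
\end{proof}

Thus a learned model $g$ that lower bounds the true margin determines where to sample.
If the model is wrong, the test remains sound, but it may reject a safe set.
We now remove the need for a model.

\subsection{Replacing Balls by Pieces}\label{sec:pieces}

Fix $k\ge2$ and $\zeta>0$. The \textit{spread radius} of a set $Q$ is
\begin{equation}\label{eq:spread}
\begin{split}
s(Q):=\inf\{t\ge0:\ &\mu(A^t\cap Q)\ge\mu(Q)/k\\
&\text{for all }A\subseteq Q\text{ with }\mu(A)\ge\zeta\}.
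\end{split}
\end{equation}
It depends only on $\rho$ and $\mu$, so evaluating it requires no rollouts.
If $Q$ contains unsafe mass at least $\zeta$, then $V\le s(Q)$ on at least a $1/k$ fraction of $Q$.
About $k$ rollouts will detect this.
The spread radius is at most the diameter, and concentration of measure can make it far smaller.

\subsection{Certification without a Model}\label{sec:algorithm}

Algorithm~\ref{alg} maintains a region $U$ that has not been cleared.
In each \textit{round}, it splits most of $U$ into at most $K$ \textit{pieces}, always picking one of nearly minimal spread radius (Line 4).
It clears the pieces whose sampled margins exceed their radius (Lines 6--7).
If this fails to halve $U$, it doubles $K$ (Line 9).
Once $U$ is small, direct sampling is affordable (Lines 13--14).

\begin{algorithm}[t]
\caption{Pick-to-Clear}\label{alg}
\begin{algorithmic}[1]
\REQUIRE integer $m\ge10$, $J=\lceil\log_2(1/\epsilon)\rceil$, $U=\X$, $K=4$, $k=2K^{1/m}$, $\sigma=\mu(U)/K$, $\zeta=\epsilon/(8KJ)$
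\WHILE{$\sigma>8Jk\epsilon$}
\STATE $D\leftarrow U$
\WHILE{$\mu(D)\ge\sigma$}
\STATE Among sets $Q\subseteq D$ with $\mu(Q)\ge\sigma$, pick one whose $s(Q)$ is at most twice the infimum
\STATE $D\leftarrow D\setminus Q$
\STATE Roll out $n=\lceil12k\ln(2KJ/\delta)\rceil$ IID states from $\mu(\cdot\,|\,Q)$
\STATE $U\leftarrow U\setminus Q$ \textbf{if} fewer than $n/(2k)$ of them have $V\le s(Q)$
\ENDWHILE
\STATE $K\leftarrow2K$ \textbf{if} $\mu(U)>K\sigma/2$
\STATE Recompute $k,\sigma,\zeta$ from $K$ and $U$
\ENDWHILE
\RETURN accept \textbf{if} $\mu(U)=0$
\STATE Roll out $\lceil54\mu(U)\epsilon^{-1}\ln(2/\delta)\rceil$ IID states from $\mu(\cdot\,|\,U)$, and let $\hat p$ be the fraction with $V\le0$
\RETURN accept \textbf{if} $\mu(U)\hat p\le2\epsilon/3$, otherwise reject
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a universal constant $c$ such that, for every $1$-Lipschitz $V$, the following holds with probability at least $1-\delta$.
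Algorithm~\ref{alg} rejects if $R(V)>\epsilon$, accepts if $R(V)\le\epsilon/2$, and uses at most
\[
c\,P_{16m+8}(V)^{1+\frac{3\ln m}{m}}\,\ln\frac1\epsilon\,\ln\frac1{\epsilon\delta}
\]
rollouts.
In particular, if $L\ge170$, $m=\lfloor(L-9)/16\rfloor$, and $R(V)\le\epsilon/2$, this number is at most
\[
8c\,N_L(V)^{1+\frac{48\ln L}{L}}\,\ln\frac1\epsilon\,\ln\frac1{\epsilon\delta}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Each cleared piece contains unsafe mass less than $\zeta$, which gives correctness.
A round fails to halve $U$ only if many states have a margin below the radius of their piece.
By the greedy choice in Line 4, states of comparable margin among these contain no large set of small spread radius.
We can therefore cut them repeatedly along thin layers until only separated fragments remain.
Enough fragments survive to force the hiding number to be nearly $K$.
Hence $K$ cannot grow far beyond the hiding number.
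\end{proof}

The overhead in Theorem~\ref{thm:upper} involves neither the dimension nor the diameter of $\X$, nor the smallest margin.
For $m\ge\ln(1/\epsilon)$, the excess factor $P^{3\ln m/m}$ is at most $m^3$.
A logarithmic handicap thus gives a polylogarithmic competitive ratio.

\begin{remark}
Algorithm~\ref{alg} can be placed inside an iterative learning loop.
Run it on the $j$th hypothesis with fresh randomness and confidence parameter $\delta/(j(j+1))$, and let the learner use all earlier rollouts in any way.
If each hypothesis gives a problem of the form in Section~\ref{sec:problem}, a union bound shows that all the conclusions of Theorem~\ref{thm:upper} hold together with probability at least $1-\delta$.
\end{remark}

\section{OPTIMALITY AND TRADEOFFS}\label{sec:lower}

\noindent\textbf{Optimality of the Exponent.}
One might hope to match $N_L$ up to logarithmic factors for some fixed $L$.
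This is impossible, and the loss in Theorem~\ref{thm:upper} has the right order.

\begin{theorem}\label{thm:lower}
For every $L\ge9$ and all sufficiently small $\epsilon$, there are a compact metric space with an atomless probability measure and a finite family of positive $1$-Lipschitz functions with the following property.
Every $1$-sound certifier that certifies all of them has, on some member $V$, an expected number of rollouts at least
\[
\epsilon^{-\frac{\ln L}{300L}}\,N_L(V)\ \ge\ N_L(V)^{1+\frac{\ln L}{300L}}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Each function is the minimum of a narrow well, which may hide a violation, and a broad decoy well.
The metric lets a state jump from a narrow well into its decoy.
These jumps help make every set of measure about $\epsilon$ expand by a polynomial factor.
A tailored certifier therefore samples densely only inside the wells.
The decoys, however, are generated by far fewer coordinates than the narrow wells.
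Observing them almost never points to a state inside the narrow well, so an uninformed certifier must search blindly.
\end{proof}

\noindent\textbf{Examples.}
Table~\ref{tab} bounds the hiding number in three Euclidean settings, for $L\ge1$.

\begin{table}[t]
\caption{The hiding number as a function of the guarantee and the margins.}\label{tab}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|l|l|}
\hline
Distribution & Margins & $P_L(V)$\\
\hline
Uniform on $[0,1]^d$, & $V\le1$ and & $O(\epsilon^{-1+1/d})$\\
fixed $d\ge2$ and $L$ & $\mu(V\le t)=O(t)$ & \\
\hline
Standard Gaussian, any $d$ & $V\ge L\sqrt{2\ln(1/\epsilon)}$ & $1$\\
\hline
Uniform on $[0,1]^d$, & $V\le L/(4\log_2(1/\epsilon))$ & $\ge1/(8\epsilon)$\\
$d\ge\log_2(1/\epsilon)$ & & \\
\hline
\end{tabular}
\end{table}

In the first row, at most $O(t/\epsilon)$ members of a separated family lie inside $\{V\le t\}$.
From each other member choose a point $x$ with $V(x)>t$.
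The balls of radius $V(x)/L$ around these points are disjoint.
Those with $u<V(x)\le2u$ lie in $\{V\le4u\}$, so there are $O(u^{1-d})$ of them.
Summing over $u=t,2t,4t,\dots$ with $t=\epsilon^{1/d}$ gives the bound.

In the second row, Gaussian isoperimetry \cite{borell} shows that the open $\sqrt{2\ln(1/\epsilon)}$-neighborhood of a set of measure greater than $\epsilon$ has measure greater than $1/2$.
Two such neighborhoods intersect, so no two such sets satisfy (\ref{eq:sep}).

In the third row, let $n=\lfloor\log_2(1/(4\epsilon))\rfloor$ and delete a closed central slab of width $1/(2n)$ in each of $n$ coordinates.
This leaves $2^n\ge1/(8\epsilon)$ separated boxes, each of measure at least $2^{-n-1}>\epsilon$.
\\

\noindent\textbf{Discussion.}
For Lipschitz value functions, the results separate the three quantities in the question of \cite{source}.
The guarantee sets the measure of a hiding place.
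Conservatism, by raising the margins, sets the distance between hiding places, and the dimension matters only through how many of them fit.
With small margins in high dimension, as in the third row, no active method improves on IID sampling by more than a constant factor.
Learning determines which of our bounds applies.
With an exact model the cost is proportional to a hiding number.
Without a model, the worst case over spaces raises that number to the power $1+\Theta(\log L/L)$.

\section{CONCLUSIONS}\label{sec:conclusion}

We have (1) related the cost of certifying a given Lipschitz value function to its hiding number and (2) determined the order of the best exponent with which a single algorithm can match this cost on all metric spaces.
Our constants are large, and Line 4 of Algorithm~\ref{alg} optimizes over sets, so a practical method would need tractable families of pieces.
The space in Theorem~\ref{thm:lower} is very large and is not Euclidean.
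We leave open whether a smaller exponent is possible for arbitrary distributions on Euclidean space.

\section*{APPENDIX}

We first state seven lemmas, then prove them, and then prove the three theorems.

\subsection{Theoretical Statements}

The \textit{weight} of a finite family of sets $Y_i$ is $\sum_i\min(\mu(Y_i)/\epsilon,1)$.

\begin{lemma}\label{lem:bundle}
A finite family that is $L$-separated for $V$ has weight at most $3P_L(V)$.
\end{lemma}

Lemmas~\ref{lem:exist}--\ref{lem:low} concern one round of Algorithm~\ref{alg}.
Let $U_0$ be the region at its start, so that $\mu(U_0)=K\sigma$ and $\sigma>8Jk\epsilon$.
Let $\theta:=(\ln m)/m$.

\begin{lemma}\label{lem:exist}
For $Q\subseteq U_0$ with $\mu(Q)\ge\sigma$, the infimum in (\ref{eq:spread}) is finite and attained. It is bounded below by a positive number independent of $Q$. Hence Line 4 can be carried out.
\end{lemma}

\begin{lemma}\label{lem:fragment}
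Let $B\subseteq U_0$ and $t>0$. Suppose that $s(Q)>t$ for all $Q\subseteq B$ with $\mu(Q)\ge\sigma$.
Then $B$ contains a finite family of weight at least $\mu(B)K^{-\theta}/\sigma$ in which points of different members are more than $t/(2m+1)$ apart.
\end{lemma}

\begin{lemma}\label{lem:low}
Let $B$ be the union of the sets $\{x\in Q:V(x)\le s(Q)\}$ over the pieces $Q$ of the round. Then $\mu(B)\le6P_{16m+8}(V)K^\theta\sigma$.
\end{lemma}

The remaining lemmas concern the construction for Theorem~\ref{thm:lower}.
Fix $L\ge9$ and set
\begin{gather*}
H:=\lfloor4L\rfloor+1,\quad \Sigma:=\{0,\dots,H\},\quad \eta:=\frac{\ln H}{2H},\\
\ell:=H^6,\quad b:=\epsilon^{-1/H^3},\quad \Lambda:=\epsilon^{-1/4}.
\end{gather*}
In this construction, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $H$.
Define distributions $\pi$ and $\nu$ on $\Sigma$ by
\begin{gather*}
\pi_j:=2\epsilon(24b^2)^j,\\
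\nu(\{0,\dots,j\})=\phi_j:=\Lambda^{-(1-\eta)^j/\ell}
\end{gather*}
for $j<H$, with the remaining mass at $H$.
Let $\phi_H:=1$ and $\tau:=1-\pi_H=O(\epsilon^{1-2/H^2})$.
We take $\epsilon$ so small that
\begin{equation}\label{eq:small}
\sqrt\tau\le\frac1{32b^2\Lambda},\qquad \phi_j\le\frac{\phi_{j+1}}4\quad(j<H).
\end{equation}
Then $\pi_{j+1}\ge24b^2\pi_j$ for all $j<H$, and $\nu(j)\ge\phi_0=\Lambda^{-1/\ell}$ for all $j$.

For a prime $p>\ell$, consider the grid $\{1,\dots,\ell\}\times\mathbb F_p$, which has $d:=\ell p$ points.
Let $\Gamma_1,\dots,\Gamma_M$ be the $M:=p^2$ graphs of affine functions in this grid.
Each has $\ell$ points, and any two share at most one.
For $x\in\Sigma^M$ and $y\in\Sigma^d$, let
\[
\psi_i(y):=\frac1\ell\sum_{j\in\Gamma_i}y_j,\qquad W_i(x,y):=\min(x_i,\psi_i(y)).
\]
Here $x_i$ is the narrow well and $\psi_i$ is its decoy.
Two points of $\Sigma^M\times\Sigma^d$ are \textit{adjacent} if every $W_i$ differs by at most $1$ between them.
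For $B\subseteq\Sigma^d$, let $B^+$ be the set of points within $\ell_\infty$ distance $1$ of $B$.

\begin{lemma}\label{lem:product}
Every $B\subseteq\Sigma^d$ satisfies $\nu^d(B^+)\ge\nu^d(B)^{1-\eta}$.
\end{lemma}

Given $z\in\Sigma^M$, let $I_x:=\{i:|x_i-z_i|>1\}$, and call $x$ \textit{admissible} if $z_i=H$ for all $i\in I_x$.
For $A\subseteq\Sigma^M$, define
\begin{equation}\label{eq:cap}
\frac1{\capa(z,A)}:=\min_\lambda\ \E_{x,x'\sim\lambda}\Big[b^{|I_x|+|I_{x'}|}\Lambda^{|I_x\cap I_{x'}|}\Big].
\end{equation}
Here $\lambda$ ranges over distributions on the admissible points of $A$, and $x,x'$ are independent.
If there are no such points, then $\capa(z,A):=0$.

\begin{lemma}\label{lem:cap}
Every $A\subseteq\Sigma^M$ satisfies $\E_{z\sim\pi^M}\capa(z,A)\ge\pi^M(A)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:expand}
If $A\subseteq\Sigma^M\times\Sigma^d$ has measure at least $\epsilon/4$ under $\pi^M\times\nu^d$, then the points adjacent to some point of $A$ have measure $\Omega(\epsilon^{1-\eta/16})$.
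\end{lemma}

\subsection{Proof of Lemma~\ref{lem:bundle}}

\begin{proof}
Go through the members in order, closing a group as soon as its weight exceeds $1$.
Each closed group has weight at most $2$, and its union has measure greater than $\epsilon$.
These unions are $L$-separated, so there are at most $P_L(V)$ of them.
The leftover weight is at most $1$, and $2P_L(V)+1\le3P_L(V)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}

\begin{proof}
Take a ball whose complement has measure less than $\zeta$, and let $t$ be its diameter.
Every $A$ with $\mu(A)\ge\zeta$ meets the ball, so $\mu(A^t\cap Q)\ge\mu(Q)-\zeta\ge\mu(Q)/k$.
Thus $s(Q)$ is finite.
It is attained because $t\mapsto\mu(A^t\cap Q)$ is right-continuous for every $A$.

Since $\mu$ is atomless, $U_0$ splits into $\lceil2kK\rceil$ cells of equal measure, which is at most $\sigma/(2k)$.
By inner regularity, each cell contains a closed set $F_j$ that omits measure at most $\zeta$ from it.
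Choose $t_0>0$ with $\mu(F_j^{t_0})<\sigma/k$ for all $j$.
The set $Q$ meets some cell in measure at least $\sigma/(3kK)\ge2\zeta$.
For that cell, $A=Q\cap F_j$ shows that $s(Q)>t_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fragment}}

\begin{proof}
Let $u:=t/(2m+1)$ and
\[
F(q):=\begin{cases}\min(q/\epsilon,1),&q\le\sigma,\\(q/\sigma)^{1-\theta},&q\ge\sigma.\end{cases}
\]
The ratio $F(q)/q$ is nonincreasing, so $F(q)\ge qK^{-\theta}/\sigma$ for $q\le K\sigma$.
It suffices to show that each $Q\subseteq B$ of measure $q$ contains a family of weight at least $F(q)$ with the required distances.
We use induction on $\lfloor q/\zeta\rfloor$.
If $q<\sigma$, take the family $\{Q\}$.

Otherwise $s(Q)>t$, so some $A\subseteq Q$ has $\mu(A)\ge\zeta$ and $\mu(A^t\cap Q)<q/k$.
Let $q_i:=\mu(A^{iu}\cap Q)$.
We claim that
\begin{equation}\label{eq:cut}
F(q_i)\ge q_{i+1}F(q)/q\quad\text{for some }0\le i\le2m.
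\end{equation}
Suppose not.
Since $q/F(q)\ge\sigma$, we then have $q_{i+1}>\sigma\min(q_i/\epsilon,1)$ for all $i\le2m$.
So $q_i$ grows by a factor of at least $8Jk$ at each step while it is below $\epsilon$.
As $q_0\ge\zeta$ and $(8Jk)^m\zeta\ge\epsilon$, we get $q_m\ge\epsilon$, and hence $q_{m+1}>\sigma\ge q/K$.
For $i\ge m+1$, the failure of (\ref{eq:cut}) reads
\[
\ln(q/q_{i+1})<(1-\theta)\ln(q/q_i).
\]
Applying this $m$ times gives
\[
\ln(q/q_{2m+1})\le(1-\theta)^m\ln K\le(\ln K)/m\le\ln k.
\]
This contradicts $q_{2m+1}<q/k$ and proves (\ref{eq:cut}).

For this $i$, points of $Q\cap A^{iu}$ and of $Q\setminus A^{(i+1)u}$ are more than $u$ apart.
The first set has measure less than $q/2\le q-\zeta$, and the second has measure at most $q-\zeta$.
By induction, together they contain a suitable family of weight at least
\[
F(q_i)+F(q-q_{i+1})\ge\big(q_{i+1}+(q-q_{i+1})\big)\frac{F(q)}q=F(q).\qedhere
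\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:low}}

\begin{proof}
Write $L_0:=8(2m+1)$.
For $j\in\mathbb Z$, let $B_j:=B\cap\{2^j<V\le2^{j+1}\}$.
If $B_j$ is nonempty, consider the first piece $Q^*$ that meets it.
Then $s(Q^*)>2^j$, and all of $B_j$ was in $D$ when $Q^*$ was picked.
By Line 4, every $Q\subseteq B_j$ with $\mu(Q)\ge\sigma$ has $s(Q)>2^{j-1}$.
Lemma~\ref{lem:fragment} gives a family $\mathcal F_j$ in $B_j$ of weight at least $\mu(B_j)K^{-\theta}/\sigma$.
It is $L_0$-separated, since points of different members satisfy
\[
L_0\,\rho(x,y)>2^{j+2}\ge V(x)+V(y).
\]

If $x\in B_j$ and $y\in B_{j'}$ with $j'\ge j+2$, then $V(y)>2V(x)$.
Thus $\rho(x,y)\ge V(y)-V(x)>(V(x)+V(y))/3$, and these points also satisfy (\ref{eq:sep}).
Finally, split $B\cap\{V\le0\}$ into a finite family $\mathcal F_-$ of sets of measure at most $\epsilon$.
Its weight is its total measure divided by $\epsilon$, and $1/\epsilon\ge K^{-\theta}/\sigma$.
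A point $x$ with $V(x)\le0$ satisfies (\ref{eq:sep}) with every $y\ne x$, because $\rho(x,y)\ge V_+(y)$.

Any finitely many $\mathcal F_j$ with even $j$, together with $\mathcal F_-$, therefore form an $L_0$-separated family.
So do any finitely many with odd $j$.
Lemma~\ref{lem:bundle} bounds the total weight by $6P_{L_0}(V)$, while this weight is at least $\mu(B)K^{-\theta}/\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}

\begin{proof}
We prove the statement for every number of coordinates $d$.
First let $d=1$ and $\emptyset\ne B\ne\Sigma$.
If $j:=\max B<H$, then $\nu(B)\le\phi_j\le1/4$, and
\[
\nu(B^+)-\nu(B)\ge\phi_{j+1}-\phi_j\ge\phi_j^{1-\eta}-\phi_j.
\]
The claim follows because $t^{1-\eta}-t$ increases on $[0,1/4]$.
If $H\in B$, let $j$ be the largest element outside $B$.
Then $j\in B^+$ and $\nu(j)\ge\phi_j/2\ge(1-\nu(B))/2$.
Hence $\nu(B^+)\ge(1+\nu(B))/2\ge\nu(B)^{1/2}\ge\nu(B)^{1-\eta}$.

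For $d>1$, let $B_j$ be the section of $B$ with last coordinate $j$, and set $f_j:=\nu^{d-1}(B_j)^{1-\eta}$.
Let $\|\cdot\|$ be the norm of $L^{1/(1-\eta)}(\nu)$.
By induction, the case $d=1$, and Minkowski's inequality,
\begin{align*}
\nu^d(B^+)&\ge\sum_j\nu(j)\max_{|j'-j|\le1}f_{j'}=\int_0^\infty\!\nu(\{f>t\}^+)\,dt\\
&\ge\int_0^\infty\|\mathbf 1_{\{f>t\}}\|\,dt\ge\|f\|=\nu^d(B)^{1-\eta}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cap}}

\begin{proof}
We use induction on the number of coordinates $M$. The case $M=0$ is trivial.
Let $A_j$ be the section of $A$ with last coordinate $j$.
Fix $z'\in\Sigma^{M-1}$ and write $c_j:=\capa(z',A_j)$.
Using a single section in (\ref{eq:cap}) gives
\begin{equation}\label{eq:step}
\capa((z',j),A)\ge c_{j'}\quad\text{if }|j-j'|\le1.
\end{equation}
We also claim that, for every $j$,
\begin{equation}\label{eq:jump}
\capa((z',H),A)\ge c_H+\frac{c_j-4b^2c_H}{4b^2\Lambda}.
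\end{equation}
By (\ref{eq:step}) we may assume $c_j>4b^2c_H$. Set $w:=c_j/(b^2\Lambda)$.
It suffices to bound the capacity below by $c_H+w/4$.
Using only the section $A_j$ gives the bound $w$, which is enough if $w\ge2c_H$.

Otherwise, mix the optimal distributions on $A_H$ and $A_j$ with weights $1-t$ and $t:=w/(2c_H)$.
The kernel in (\ref{eq:cap}) is positive semidefinite, being a product over coordinates of the kernels $\left(\begin{smallmatrix}1&b\\ b&b^2\Lambda\end{smallmatrix}\right)$.
Applying Cauchy--Schwarz to the cross term, the objective is at most
\begin{align*}
\frac{(1-t)^2}{c_H}+\frac{2t(1-t)b}{\sqrt{c_Hc_j}}+\frac{t^2}{w}
&\le\frac{1-t}{c_H}+\frac{t^2}w\\
&=\frac1{c_H}\Big(1-\frac w{4c_H}\Big).
\end{align*}
The reciprocal is at least $c_H+w/4$, which proves (\ref{eq:jump}).

Let $f_j:=\E_{z'}c_j$, and let $\|f\|$ be the norm of $f$ in $L^2(\pi)$.
By induction, $\|f\|\ge\pi^M(A)^{1/2}$.
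It remains to show that $S:=\E_z\capa(z,A)\ge\|f\|$.
Let $f^*:=\max_jf_j$.

Suppose first that $f^*\ge8b^2f_H$. By (\ref{eq:jump}) and (\ref{eq:small}),
\[
S\ge(1-\tau)(f_H+4\sqrt\tau f^*)\ge f_H+\sqrt\tau f^*\ge\|f\|.
\]

Suppose instead that $f^*<8b^2f_H$.
For $j<H$, let $u_j:=(f_j-f_{j+1})_+$ and $v_j:=(f_{j+1}-f_j)_+$, and let $u_{-1}=v_H=0$.
Write $\bar f:=\sum_j\pi_jf_j$. By (\ref{eq:step}),
\begin{align*}
S-\bar f&\ge\sum_j\pi_j\max(u_{j-1},v_j)\\
&\ge\sum_{j<H}\big(\tfrac14\pi_{j+1}u_j+\tfrac34\pi_jv_j\big)
\ge\tfrac34\sum_{j<H}\pi_j(8b^2u_j+v_j).
\end{align*}
On the other hand,
\begin{align*}
\frac{(f_i-f_H)^2}{f_H}&\le8b^2(f_i-f_H)_++(f_H-f_i)_+\\
&\le\sum_{i\le j<H}(8b^2u_j+v_j).
\end{align*}
We also have $\bar f\ge(1-\tau)f_H$ and $\sum_{i\le j}\pi_i\le\frac{24}{23}\pi_j$. Therefore
\[
\|f\|-\bar f\le\frac{\operatorname{Var}_\pi f}{2\bar f}\le\frac{12}{23(1-\tau)}\sum_{j<H}\pi_j(8b^2u_j+v_j).
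\]
The coefficient is less than $3/4$, so $S\ge\|f\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:expand}}

\begin{proof}
Let $A_x:=\{y:(x,y)\in A\}$, $\beta:=\epsilon^{1/16}$, and $\bar A:=\{x:\nu^d(A_x)\ge\beta\}$.
Every $(x,y')$ with $y'\in A_x^+$ is adjacent to a point of $A$.
If the part of $A$ with $x\notin\bar A$ has measure at least $\epsilon/8$, then Lemma~\ref{lem:product} gives such points measure at least $\beta^{-\eta}\epsilon/8$, as required.
We may therefore assume $\pi^M(\bar A)\ge\epsilon/8$.

Fix $z$ with $\capa(z,\bar A)\ge\epsilon$, and let $\lambda$ attain the minimum in (\ref{eq:cap}).
Then $\E_\lambda b^{|I_x|}\le\epsilon^{-1/2}$.
Call a point $x$ in the support of $\lambda$ \textit{light} if $|I_x|\le H^3$.
Since $b^{H^3}=1/\epsilon$, Markov's inequality gives the light points probability at least $1/2$.

Let $x$ be light.
By the pigeonhole principle, there are levels $w_i\in\Sigma$, $i\in I_x$, and a set $A_x'\subseteq A_x$ of measure at least $\beta(H+1)^{-H^3}$ on which $|W_i(x,y)-w_i|\le1/2$ for all $i\in I_x$.
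Let $S_x:=\bigcup_{i\in I_x}\Gamma_i$.
For $j\in S_x$, let $\alpha_x(j):=w_i$, where $i$ is the first index in $I_x$ with $j\in\Gamma_i$.
Let $B_x$ be the set of points $y'$ obtained from some $y\in A_x'$ by overwriting its coordinates in $S_x$ with $\alpha_x$.

For such a pair, $(z,y')$ is adjacent to $(x,y)$.
Indeed, if $i\notin I_x$, then $|x_i-z_i|\le1$ and $|\Gamma_i\cap S_x|\le H^3$, so $|\psi_i(y)-\psi_i(y')|\le H^4/\ell\le1$.
If $i\in I_x$, then $z_i=H$, so $W_i(z,y')=\psi_i(y')$.
All but at most $H^3$ coordinates of $y'$ in $\Gamma_i$ equal $w_i$, so this value is within $H^4/\ell\le1/2$ of $w_i$.

We now bound the measure of $\bigcup_xB_x$ by the second moment method. Define
\[
G_x:=\frac{\mathbf 1_{B_x}}{\prod_{j\in S_x}\nu(\alpha_x(j))},\qquad G:=\sum_{x\text{ light}}\lambda(x)G_x.
\]
Under $\nu^d$, the mean of $G_x$ is the measure of the projection of $A_x'$ onto the coordinates outside $S_x$.
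Hence $\E G=\Omega(\beta)$.
For light $x$ and $x'$, we have $|S_x\cap S_{x'}|\le\ell|I_x\cap I_{x'}|+H^6$.
Each level has probability at least $\Lambda^{-1/\ell}$, so
\[
\E[G_xG_{x'}]\le\Lambda^{|S_x\cap S_{x'}|/\ell}\le\Lambda^{|I_x\cap I_{x'}|+1}.
\]
Thus $\E G^2\le\Lambda/\capa(z,\bar A)$, and
\[
\nu^d(G>0)\ge\frac{(\E G)^2}{\E G^2}=\Omega\big(\epsilon^{3/8}\capa(z,\bar A)\big).
\]
Averaging over these $z$ and using Lemma~\ref{lem:cap}, the adjacent points have measure $\Omega(\epsilon^{3/8}(\sqrt{\epsilon/8}-\epsilon))=\Omega(\epsilon^{7/8})$.
This is stronger than required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

\begin{proof}
Let the sets $Y_i$ attain $P_{L-1}(g)$, and define $g_i:=\min(g,L\rho(\cdot,Y_i))$.
Each $g_i$ is $L$-Lipschitz and has risk greater than $\epsilon$.
If $g_i(z)\ne g(z)$, then some $x\in Y_i$ satisfies $L\rho(z,x)<g(z)\le g(x)+\rho(z,x)$, and so $(L-1)\rho(z,x)<g(x)$.
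By (\ref{eq:sep}) and the triangle inequality, the sets $\{g_i\ne g\}$ are disjoint.
For an $L$-sound certifier that certifies $g$, the acceptance probabilities on $g$ and $g_i$ differ by at least $1/2$.
On $g$, it must therefore query each of these sets with probability at least $1/2$.
This proves the lower bound.

For the test, write $P:=P_{2L+2}(g)$.
Give each finite family that is $(2L+2)$-separated for $g$ the score $\sum_ia_i$, where $a_i:=\min(2\mu(Y_i)/\epsilon,1)$.
By Lemma~\ref{lem:bundle}, all scores are at most $6P$.
Choose a family whose score is within $1/2$ of the supremum, discard its null members, and let $w:=\sum_ia_i\,\mu(\cdot\,|\,Y_i)$.
The test draws its states from $w/w(\X)$ and accepts if $V\ge g$ at all of them.

Let $V$ be $L$-Lipschitz with $R(V)>\epsilon$.
Set $A:=\{V\le0<g\}$ and $B:=\{V<g\}$, so that $\mu(A)>\epsilon/2$ and $A\subseteq B$.
Suppose that $x\in A$ and $z\ne x$ satisfy $(2L+2)\rho(x,z)\le g(x)+g_+(z)$.
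Since $g(x)\le g_+(z)+\rho(x,z)$, we get $(2L+1)\rho(x,z)\le2g_+(z)$.
Then $V(z)\le L\rho(x,z)<g(z)$, so $z\in B$.
Consequently, $A$ and the sets $Y_i\setminus B$ form a separated family.
By concavity of $t\mapsto\min(t,1)$, its score is at least $1+w(\X)-w(B)$.
This is at most $w(\X)+1/2$, so $w(B)\ge1/2$.

Each draw thus falls in $B$ with probability at least $1/(12P)$, which gives the stated confidence.
Taking $\delta=1/4$ gives $N_L(g)\le17P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We use the Chernoff bounds for a binomial variable $Z$ and $0<t\le1$.
If $\E Z\le a$, then $\Pr[Z\ge(1+t)a]\le e^{-t^2a/3}$.
If $\E Z\ge a$, then $\Pr[Z\le(1-t)a]\le e^{-t^2a/2}$.

Each round halves $\mu(U)$ or doubles $K$, so it at least halves $\sigma$.
There are thus at most $J$ rounds, and each tests at most $K$ pieces.
Say that the test of $Q$ \textit{errs} if it clears $Q$ although $\mu(V\le s(Q)\,|\,Q)\ge1/k$, or keeps $Q$ although this fraction is at most $1/(4k)$.
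Given the past, a test errs with probability at most $e^{-n/(12k)}\le\delta/(2KJ)$.
Say that Line 14 errs if it accepts although $\mu(U\cap\{V\le0\})>7\epsilon/8$, or rejects although this mass is at most $\epsilon/2$.
The Chernoff bounds with $t=5/21$ and $t=1/3$, respectively, give this probability at most $\delta/2$.
With probability at least $1-\delta$, nothing errs. We work on this event.

\textit{Correctness.}
Suppose $A=Q\cap\{V\le0\}$ has measure at least $\zeta$.
Then $V\le s(Q)$ on $A^{s(Q)}$, which covers at least a $1/k$ fraction of $Q$ by Lemma~\ref{lem:exist}.
So $Q$ is not cleared.
Each round therefore clears unsafe mass at most $K\zeta=\epsilon/(8J)$.
At the end,
\[
R(V)-\epsilon/8\le\mu(U\cap\{V\le0\})\le R(V),
\]
and the decision is correct.

\textit{Cost.}
Write $P:=P_{16m+8}(V)$.
In each piece that is kept, the set $B$ of Lemma~\ref{lem:low} fills more than a $1/(4k)$ fraction.
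The mass assigned to no piece is less than $\sigma$.
After a round we thus have
\[
\mu(U)\le\sigma+4k\mu(B)\le49PK^{\theta+1/m}\sigma.
\]
Hence $K$ is doubled only when $K^{1-\theta-1/m}<98P$, and throughout the run
\[
K\le2(98P)^{1/(1-\theta-1/m)}.
\]
In any round $KJ<1/\epsilon$, so the round uses $O(kK\ln(1/(\epsilon\delta)))$ rollouts.
At Line 13 we have $\mu(U)\le8JkK\epsilon$, so that line uses $O(JkK\ln(1/\delta))$ rollouts.
The first bound follows, since $kK=2K^{1+1/m}$ and, for $m\ge10$,
\[
\frac{1+1/m}{1-\theta-1/m}=1+\frac{2+\ln m}{m-1-\ln m}\le1+\frac{3\ln m}m.
\]

For the second bound, $16m+8\le L-1$, so Theorem~\ref{thm:known} gives $P\le2N_L(V)$.
Also, for $L\ge170$,
\[
\frac{3\ln m}{m}\le\frac{48\ln(L/16)}{L-25}\le\frac{48\ln L}{L}\le2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textit{The space.}
Let $q:=\lfloor1/(16\tau)\rfloor$ and $a:=\ell H+1$. The functions $\psi_i$ take values in a common set of size $a$.
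A \textit{cell} is a set of indices of the form
\[
\{i:\psi_i(y^1)=v_1,\dots,\psi_i(y^t)=v_t\},\qquad0\le t<q.
\]
Call $x\in\Sigma^M$ \textit{typical} if every cell $F$ satisfies
\begin{equation}\label{eq:typical}
|\{i\in F:x_i<H\}|\le\tau|F|+\tau a^{-q}M.
\end{equation}
By Hoeffding's inequality, $x\sim\pi^M$ violates (\ref{eq:typical}) for a given cell with probability at most $\exp(-2\tau^2a^{-2q}p^2)$.
There are at most $q\,(a(H+1)^{\ell p})^q$ nonempty cells, which is only exponential in $p$.
We may thus fix $p$ so large that the set $\mathcal T$ of typical points has measure at least $1-\epsilon^2$.

Let $\X:=\mathcal T\times\Sigma^d\times[0,1]$, and let $\mu$ be the product of $\pi^M(\cdot\,|\,\mathcal T)$, $\nu^d$, and Lebesgue measure.
The last factor only serves to make $\mu$ atomless.
Define the distance between $(x,y,u)$ and $(x',y',u')$ as
\begin{multline*}
\max\big(|u-u'|,\mathbf 1\{(x,y)\ne(x',y')\}\big)\\+\max_i|W_i(x,y)-W_i(x',y')|.
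\end{multline*}
This makes $\X$ a compact metric space.
States whose first two components are adjacent are at distance at most $2$.
Our family consists of the functions $V_i:=1+W_i$, which are positive and $1$-Lipschitz.
The functions $V_i':=V_i-\mathbf 1\{x_i=0\}$ are also $1$-Lipschitz, and $R(V_i')\ge2\epsilon-\epsilon^2>\epsilon$.

\textit{A tailored certifier.}
Let $Z_i:=\{W_i<H/2\}\subseteq\X$.
On $Z_i$, either $x_i<H$ or more than half of the coordinates of $y$ in $\Gamma_i$ are below $H$.
Since $(1-\eta)^H\ge4^{-\eta H}\ge H^{-0.7}\ge\eta/2$, we get
\[
\mu(Z_i)\le2\big(\tau+2^\ell\phi_{H-1}^{\ell/2}\big)=O(\epsilon^{\eta/16}).
\]
Consider the certifier that draws $\lceil4\mu(Z_i)/\epsilon\rceil$ states from $\mu(\cdot\,|\,Z_i)$ and a large constant times $\epsilon^{-1+\eta/16}$ states from $\mu$.
It accepts if all observed values agree with $V_i$, so it certifies $V_i$.

Let $V$ be $L$-Lipschitz with $R(V)>\epsilon$.
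If $Z_i$ contains unsafe mass at least $\epsilon/2$, the first sample finds an unsafe state with probability at least $1-e^{-2}$.
Otherwise, the unsafe states outside $Z_i$ project onto a set $A\subseteq\Sigma^M\times\Sigma^d$ of product measure at least $\epsilon/4$.
By Lemma~\ref{lem:expand}, the states adjacent to $A$ have $\mu$-measure $\Omega(\epsilon^{1-\eta/16})-\epsilon^2$.
At each of them, $V\le2L<H/2\le V_i$.
The second sample finds one with probability at least $3/4$.
The certifier is therefore $L$-sound, and
\begin{equation}\label{eq:tailored}
N_L(V_i)=O\big(\epsilon^{-1+\ln H/(32H)}\big).
\end{equation}

\textit{An arbitrary certifier.}
Take a $1$-sound certifier that certifies every $V_i$, and choose $i$ uniformly at random.
Fix the certifier's coins, and run it for at most $q$ rollouts while answering each query $(x,y,u)$ with $1+\psi_i(y)$.
Before each rollout, the earlier answers partition the indices for which it is still running into at most $a^q$ cells.
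The next query is constant on each cell.
Summing (\ref{eq:typical}) over these cells, that query has $x_i<H$ with probability at most $2\tau$.
With probability at least $1-2\tau q\ge7/8$, all the queries therefore have $x_i=H$.
At such states, both $V_i$ and $V_i'$ equal $1+\psi_i$, so the runs on $V_i$ and $V_i'$ coincide for $q$ rollouts.

Now average over the coins.
By soundness on $V_i'$, the certifier accepts $V_i$ within $q$ rollouts with probability at most $1/4+1/8$.
It accepts $V_i$ with probability at least $3/4$, so it exceeds $q$ rollouts with probability at least $3/8$.
For some $i$, its expected cost on $V_i$ is thus at least
\begin{equation}\label{eq:blind}
3q/8=\Omega(\epsilon^{-1+2/H^2}).
\end{equation}

Finally, $37\le H\le4.12L$ gives
\[
\frac{\ln H}{32H}-\frac2{H^2}\ge\frac{\ln H}{64H}>\frac{\ln L}{300L}.
\]
For small $\epsilon$, comparing (\ref{eq:tailored}) with (\ref{eq:blind}) proves the first bound in the theorem.
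The second follows because (\ref{eq:tailored}) also gives $N_L(V_i)\le1/\epsilon$.
\end{proof}

\end{document}
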